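\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Small Linearizations of Convex Vector Optimization Problems}
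\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many constraints a linear vector optimization problem needs if its primal and dual images are to lie within $\eps$ of those of a given convex problem. For $\C^\infty$ data, a compact feasible set with a Slater point and a solid polyhedral ordering cone, $\eps^{-o(1)}$ constraints suffice, in every dimension and without any assumption on curvature. In particular, every $\C^\infty$ convex body is within $\eps$ of a projection of a polyhedron with $\eps^{-o(1)}$ facets. We also determine the optimal exponent for strongly convex data of finite smoothness, and we show that a power of $1/\eps$ is needed whenever the geometric duality map violates an integrability condition.
\end{abstract}

\section{Introduction}

Geometric duality pairs the upper image of a vector optimization problem with the image of a dual problem. Heyde and L\"ohne \cite{HL} set it up for linear problems, and Heyde \cite{Heyde} carried it over to convex ones. In both cases the theory rests on one nonnegative coupling function $\psi$. Its zeros give the correspondence between primal and dual faces, and its second-order behaviour gives the polarity of the indicatrices.

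For computations, a convex problem is replaced by a polyhedral one. The algorithms in \cite{LRU,AUU} do this by cutting planes in the outcome space. With $q$ objectives, accuracy $\eps$ is reached after $O(\eps^{-(q-1)/2})$ cuts \cite{AUU}, and a positively curved image admits no approximation with essentially fewer facets \cite{Gruber}. However, the upper image of a linear problem is a projection \cite{LW}, and it may have far more facets than the problem has constraints. So it is natural to ask for the smallest \emph{linear problem} whose images are $\eps$-close to the given ones.

Ben-Tal and Nemirovski \cite{BN} showed that $O(\log(1/\eps))$ constraints suffice for a second-order cone of fixed dimension. Other results in this direction also rely on algebraic structure. There are small formulations for moment curves \cite{BFMP}, and Scheiderer \cite{Scheiderer} proved that semialgebraic convex bodies with Nash-smooth boundary of strictly positive curvature are second-order cone representable. For random polytopes in a ball, Kwan, Sauermann and Zhao \cite{KSZ}, building on Shitov \cite{Shitov}, save a square root. We know of no earlier bound below a power of $1/\eps$ for general smooth convex bodies, or even for general convex polynomials. Singular Hessians cannot be regularized away, since adding $\eps\norm{x}^2$ leaves a condition number of order $1/\eps$.

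Here we prove that smoothness alone is enough. Problems with $\C^\infty$ data have linearizations of size $O(\eps^{-\delta})$ for every $\delta>0$. For $\C^d$ data in $m$ variables the bound is $O(\eps^{-m/d-\delta})$. If the Hessians are positive definite, it improves to $O(\eps^{-m/(2d)-\delta})$, and the exponent $m/(2d)$ is optimal. The main tool is a factorization theorem for semialgebraic coupling functions whose faces are, in a quantitative sense, equal or disjoint. At nondegenerate pairs of corresponding points this condition is also necessary: subpolynomial factorizations exist exactly if the directions of the primal and dual faces span an integrable distribution.

Section \ref{sect:prelim} recalls geometric duality and provides tools on polyhedral lifts and semialgebraic sets. The factorization theorem is proved in section \ref{sect:fact} and applied to epigraphs in section \ref{sect:epi}. Section \ref{sect:int} treats the integrability condition. The results for vector optimization problems follow in section \ref{sect:vo}.

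\section{Preliminaries}\label{sect:prelim}

We write $I=[0,1]^n$, $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the sum norm. The letter $c$ denotes positive constants that do not depend on $\eps$ and may change from line to line. Every finite-dimensional normed space has an \emph{Auerbach basis}, that is, a basis $(e_i)$ with $|a|\le\norm{\sum a_ie_i}\le|a|_1$ for all $a$.

\subsection{Geometric Duality}\label{subsect:gd}

Let $C\subseteq\R^q$ be a closed convex cone that is not a linear space, let $\Gamma:\R^m\to\R^q$ be continuous and $C$-convex, and let $\X\subseteq\R^m$ be nonempty, compact and convex. The problem of minimizing $\Gamma$ over $\X$ has the \emph{upper image} $\P=\Gamma[\X]+C$. Fix $k\in\ri C$ and a nonsingular matrix $T$ with last column $k$. By \cite[Section 5]{Heyde}, $\P=T[\epi f]$ for a proper closed convex function $f$. The \emph{dual image} is $\D=-\epi f^*$, and the \emph{coupling function} is
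\[
\psi(y,v)=(v_1,\dots,v_{q-1},1)T^{-1}y-v_q .
\]
A point $v$ belongs to $\D$ iff $\psi(\cdot,v)\ge0$ on $\P$, and $\psi(y+\eps k,v)=\psi(y,v)+\eps$. The geometric duality map of \cite{Heyde} sends an exposed face $F^*$ in the upper boundary of $\D$ to the face $\{y\in\P\mid\psi(y,v)=0\text{ for all }v\in F^*\}$.

For a differentiable convex function $f$ we put
\[
l_y(x,t)=t-f(y)-\scp{\nabla f(y),x-y},\qquad B_f(x,y)=l_y(x,f(x)).
\]
Thus $B_f(x,y)=f(x)+f^*(u)-\scp{x,u}$ with $u=\nabla f(y)$. This is the coupling function, evaluated on the graphs of $f$ and $f^*$.

\subsection{Polyhedral Lifts and Nonnegative Rank}

For a polyhedron $A\subseteq\R^n$, let $\xc A$ be the least number of inequalities in a linear system whose solution set projects onto $A$. Equations are not counted. Taking the slacks as variables shows that $n+\xc A$ variables are enough.

A \emph{kernel} is a real function $M$ on a product of two sets, and a \emph{rectangle} is a product of subsets. The rank of $M$ is the least number of terms in a representation $M(x,v)=\sum_i\alpha_i(x)\beta_i(v)$. Requiring $\alpha_i,\beta_i\ge0$ gives the \emph{nonnegative rank} $\rk_+M$. It is subadditive under sums and under partitions into rectangles. We need Yannakakis' theorem \cite{Yannakakis} in its version for nested sets (cf.\ \cite{BFPS}).

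\begin{lemma}\label{lem:yann}
Let $\emptyset\ne Z\subseteq\R^n$, let $\mathcal L$ be a family of affine functions that are nonnegative on $Z$, and let $M(z,l)=l(z)$. Call a polyhedron $A\supseteq Z$ admissible if all $l\in\mathcal L$ are nonnegative on $A$.

(i) There is an admissible $A$ with $\xc A\le\rk_+M$.

(ii) If $A$ is admissible, then $M$ has a nonnegative factorization with $\xc A+1$ terms and Borel factors.
\end{lemma}
\begin{proof}
(i) Let $A$ be the set of all $z$ for which some $\lambda\ge0$ satisfies $l(z)=\sum\lambda_i\beta_i(l)$ for all $l\in\mathcal L$. These equations define an affine subspace.

(ii) Let $A$ be the projection of $\{(z,\zeta)\in L\mid g_i(z,\zeta)\ge0\ \forall i\}$, where $L$ is an affine subspace. By Farkas' lemma, $l=\beta_0(l)+\sum\beta_i(l)g_i$ on $L$ with $\beta(l)\ge0$. Evaluate this at a lift $(z,\zeta(z))$ of $z$. The choices of $\beta(l)$ and $\zeta(z)$ of least Euclidean norm are Borel.
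\end{proof}

Applying (ii) and then (i), we obtain a rule for unions. If polyhedra $A_1,\dots,A_N$ lie in a closed convex set $E$, then there is a polyhedron $A$ with
\begin{equation}\label{eq:union}
A_1\cup\dots\cup A_N\subseteq A\subseteq E,\qquad \xc A\le\textstyle\sum_i(\xc A_i+1).
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $S$ be finite and let $H\ge0$ be a kernel of rank at most $R$ on $S\times V$. If $\max_sH(s,v)\le24\min_sH(s,v)$ for all $v$, then $\rk_+H$ is bounded in terms of $R$ alone.
\end{lemma}
\begin{proof}
Discard the zero columns and scale the others to have minimum $1$. They lie in the ball of radius $24$ of a space of dimension at most $R$, equipped with the maximum norm. Let $(e_i)$ be an Auerbach basis of this space. A maximal $1/R$-separated set of columns has bounded size. Every column within $1/R$ of a column $g$ is a convex combination of the vectors $g\pm e_i$, and these are nonnegative.
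\end{proof}

\subsection{Semialgebraic Sets}

The \emph{complexity} of a semialgebraic set is a bound on the number of variables and on the number and degrees of the polynomials describing it. The coefficients are unrestricted. The complexity of a map is that of its graph. We use the following standard facts \cite{vdD}. First-order formulas of bounded length preserve bounded complexity. A family of nonempty sets of bounded complexity has a selection of bounded complexity. A set of bounded complexity meets each line in boundedly many intervals. A semialgebraic function on $I$ is of class $\C^d$ outside a closed semialgebraic null set.

Moreover, the boundary of a set $A\subseteq I$ of bounded complexity lies in a hypersurface of bounded degree. By \cite{Wongkew}, its $h$-neighbourhood therefore has volume at most $ch$ for $h\le1$.

The next two lemmas are elementary relatives of the parametrization methods of Yomdin and Gromov (see \cite{YC}). Their bounds depend only on the complexity of the data and on $d$.

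\begin{lemma}\label{lem:reg}
Let $\varphi:I\to[-2,2]$ be semialgebraic and $\tau>0$. Call $w$ $\tau$-regular if $\varphi$ is of class $\C^d$ near $w$ and $|\partial^\alpha\varphi(w)|\le2\tau^{-|\alpha|_1}$ for $|\alpha|_1\le d$. The remaining points form a set of bounded complexity and of volume at most $c\tau$.
\end{lemma}
\begin{proof}
Consider a point near which $\varphi$ is $\C^d$, and a violated inequality of least order. Then there are a derivative $g$ of $\varphi$ of order $j<d$ and an index $i$ such that $|g|\le2\tau^{-j}$ and $|\partial_ig|>2\tau^{-j-1}$ at this point. These conditions define boundedly many intervals on each line parallel to the $i$-th axis. On each interval $g$ is monotone, so its length is at most $2\tau$. Now apply Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $A\subseteq I$ be semialgebraic with $\vol A\le\tau^n$. Then $A$ is covered by the images of boundedly many maps $\theta:I\to I$ of bounded complexity such that $\vol\theta[E]\le\tau\vol E$ for all semialgebraic $E\subseteq I$.
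\end{lemma}
\begin{proof}
Let $A'$ be the set of $w'\in[0,1]^{n-1}$ whose fibre in $A$ contains an interval longer than $\tau$. If $n=1$, then $A'$ is empty. Otherwise $\vol A'\le\tau^{n-1}$, and by induction $A'\times[0,1]$ is covered by maps of the form $\theta'\times\mathrm{id}$.

For $w'\notin A'$ let $[a_i(w'),b_i(w')]$ be the closure of the $i$-th component of the fibre. Put $a_i(w')=b_i(w')=0$ if there is no such component or if $w'\in A'$. The maps $(w',t)\mapsto(w',(1-t)a_i(w')+tb_i(w'))$ cover the rest of $A$. In both cases Fubini's theorem gives the volume bound.
\end{proof}

\section{Factorization of Coupling Functions}\label{sect:fact}

In this section $u:I\to\R^r$ and $V\subseteq\R^r$ are semialgebraic, $M(w,v)=\scp{u(w),v}$ and $\Lambda\ge1$. We suppose that $M$ has values in $[0,1]$, is $\Lambda$-Lipschitz in $w$, and satisfies the \emph{four-point inequality}
\begin{equation}\label{eq:4p}
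M(w,v')\le\Lambda\bigl(M(w,v)+M(w',v)+M(w',v')\bigr)
\end{equation}
for all $w,w'\in I$ and $v,v'\in V$. For the zeros of $M$, \eqref{eq:4p} says that the faces exposed by $v$ and $v'$ meet $u[I]$ in equal or disjoint sets. Our aim is to show that $\rk_+(M+\eps)=\eps^{-o(1)}$.

The idea is to encode primal points by digits. Every $v$ singles out the digits of the place where it is small. We substitute these for the digits of a given point, one at a time. This writes the kernel as a telescoping sum, whose terms will be covered by Lemma \ref{lem:ratio}. The substitution is inspired by the folding in \cite{BN} and by the subtraction of slack vectors in \cite{Shitov,KSZ}. The main difficulty is to find digits for which all terms have bounded rank.

Let $S=S_1\times\dots\times S_{J+1}$ be a product of finite sets. A \emph{node} of level $j\le J$ is a tuple $\nu=(s_1,\dots,s_j)$. An element $s\in S$ lies \emph{below} $\nu$ if it starts with $\nu$. Two nodes are \emph{siblings} if they differ exactly in their last digit.

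\begin{lemma}\label{lem:tree}
Let $G\ge0$ be a kernel on $S\times V$, where $V$ is any set, and let $t_1,\dots,t_J>0$. Suppose that there are numbers $\mu(\nu,v)$ such that, for all $v$ and $1\le j\le J$:

(a) $\frac13\mu(\nu,v)-t_j\le G(s,v)\le2\mu(\nu,v)$ if $s$ lies below a node $\nu$ of level $j$;

(b) of any two siblings of level $j$, at least one has $\mu(\nu,v)>144t_j$.

\noindent For each $v$ define digits $\sigma_1,\dots,\sigma_{j(v)}$ by appending, as long as possible, a digit $\sigma_j$ with $\mu((\sigma_1,\dots,\sigma_j),v)\le6t_j$. Put
\[
G_j(s,v)=G\bigl((\sigma_1,\dots,\sigma_j,s_{j+1},\dots,s_{J+1}),v\bigr)\quad\text{if }j\le j(v),
\]
and $G_j(s,v)=0$ otherwise. Suppose further:

(c) for each $1\le j\le J$ there is a partition of $S\times V$ into $N$ rectangles on which $G_{j-1}$ and $G_j$ have rank at most $R$.

\noindent Then $\rk_+G\le c(R)\,N\sum_j\#S_j$.
\end{lemma}
\begin{proof}
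We have $G=\sum_{j=1}^JH_j+G_J$ with $H_j=G_{j-1}-G_j$. The kernel $G_J\ge0$ depends on $s$ only through $s_{J+1}$, so $\rk_+G_J\le\#S_{J+1}$.

Fix $j$, the digit $s_j$ and a column $v$. If $j>j(v)+1$, or if $j\le j(v)$ and $s_j=\sigma_j$, then $H_j(s,v)=0$. In the other cases let $\mu=\mu((\sigma_1,\dots,\sigma_{j-1},s_j),v)$.

If $j=j(v)+1$, then $\mu>6t_j$ and $G_j(s,v)=0$, so (a) gives $\mu/6\le H_j(s,v)\le2\mu$. If $j\le j(v)$ and $s_j\ne\sigma_j$, then $\mu>144t_j$ by (b). Now (a) gives $\mu/6\le G_{j-1}(s,v)\le2\mu$ and $0\le G_j(s,v)\le12t_j\le\mu/12$. Hence $\mu/12\le H_j(s,v)\le2\mu$.

So Lemma \ref{lem:ratio} applies to $H_j$ on each of the $N\cdot\#S_j$ rectangles obtained from (c) by fixing $s_j$.
\end{proof}

We now normalize the data. After at most $r$ orthogonal projections we may assume that $u[I]$ and $V$ both span $\R^r$. Then $\sup_{v\in V}|\scp{\xi,v}|$ is a norm, and in an Auerbach basis
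\begin{equation}\label{eq:norm}
|\xi|\le\sup_{v\in V}|\scp{\xi,v}|\le|\xi|_1 .
\end{equation}
In particular, $u[I]$ and $V$ lie in $[-1,1]^r$.

Given an integer $J$, let $\rho=\eps^{1/J}$ and $t_j=\rho^j$. For $x,x'\in u[I]$ and $0\le j\le J$ define
\[
\norm{\xi}_{x,j}=\sup_{v\in V}\frac{|\scp{\xi,v}|}{\scp{x,v}+t_j},\qquad
\dist_j(x,x')=\sup_{v\in V}\left|\log\frac{\scp{x,v}+t_j}{\scp{x',v}+t_j}\right| .
\]
These are norms and metrics, and both increase with $j$. We have $\norm{\xi}_{x,j}\le\rho^{-1}\norm{\xi}_{x,j-1}$. If $\dist_j(x,x')=a$, then $\norm{\cdot}_{x,j}$ and $\norm{\cdot}_{x',j}$ agree up to the factor $e^a$, and
\begin{equation}\label{eq:comp}
\norm{x-x'}_{x,j}\le e^a-1,\qquad a\le\max\{\norm{x-x'}_{x,j},\norm{x-x'}_{x',j}\}.
\end{equation}

\begin{proposition}\label{prop:round}
Fix $J$ and $\beta\in(0,1]$. Let $x:I\to u[I]$ be a semialgebraic map of bounded complexity, not necessarily continuous. For small $\eps$ there are at most $c\rho^{-2r}$ exceptional subsets of $I$, each of bounded complexity and of volume at most $c\eps^\beta$, and a finite set $Z\subseteq\R^r$ such that

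(i) the kernel $\scp{z,v}+\eps$ on $Z\times V$ is nonnegative and has nonnegative rank at most $c\eps^{-2n\beta}\rho^{-r}$;

(ii) $x(w)$ is within $\eps$ of $\conv Z$ for all $w$ outside the exceptional sets.
\end{proposition}
\begin{proof}
Let $h=\eps^{2\beta}$, $\eta=1/(8rJ)$, $d=\lceil5/\beta\rceil$ and $\kappa=1+\log(289\Lambda)$. We abbreviate $\dist_j(x(w),x(w'))$ to $\dist_j(w,w')$. For each $j$ choose an Auerbach basis $e_{j,1}(w),\dots,e_{j,r}(w)$ of $\norm{\cdot}_{x(w),j}$ that depends semialgebraically on $w$.

\emph{Step 1: digits.} For $1\le j\le J$ let
\[
W_j(w)=\{w'\in I\mid |w'-w|\le3^jh,\ \dist_{j-1}(w,w')\le\eta\}.
\]
For $w'\in W_j(w)$, the coordinates of $x(w')-x(w)$ in the basis $(e_{j-1,i}(w))_i$ lie in $[-1,1]^r$. Divide this cube into at most $c\rho^{-r}$ cells of side at most $\rho\eta/(6r)$. The cells are the digits. If $w',w''\in W_j(w)$ have the same digit, then $\norm{x(w')-x(w'')}_{x(w),j-1}\le\rho\eta/6$. Hence \eqref{eq:comp} gives
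\begin{equation}\label{eq:cell}
\dist_j(w',w'')\le\eta/3 .
\end{equation}
Let $\Omega_{j,s}$ be the set of $w$ for which some point of $W_j(w)$ has digit $s$. Let $\Phi_{j,s}(w)$ be a semialgebraic selection of such a point, and put $\Phi_{j,s}(w)=w$ outside $\Omega_{j,s}$. Finally, let $S_{J+1}=\{\pm1,\dots,\pm r\}$ and $U_{\pm i}(w)=x(w)\pm\frac14e_{J,i}(w)$. All these maps have bounded complexity, and their coordinates lie in $[-2,2]$.

\emph{Step 2: exceptional sets.} For each coordinate of $x$, of a map $\Phi_{j,s}$ or of a map $U_s$, take the set of points that are not $\eps^\beta$-regular. Take also the boundaries of $I$, of the sets $\Omega_{j,s}$ and of the sets
\begin{equation}\label{eq:sets}
\{w\mid\dist_j(\Phi_{j,s}(w),\Phi_{j,s'}(w))\le a\},\qquad a\in\{\eta/3,\kappa\}.
\end{equation}
The closed $3^{J+2}h$-neighbourhoods in $I$ of all these sets are the exceptional sets. Their number is at most $c\rho^{-2r}$, and by Lemma \ref{lem:reg} their volumes are at most $c\eps^\beta+ch$.

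Choose a maximal $h$-separated set of nonexceptional points. It has at most $c\eps^{-2n\beta}$ elements. It suffices to treat one such point $w_0$, and all $w$ with $|w-w_0|\le h$, at the cost $c\rho^{-r}$.

\emph{Step 3: separated digits.} Let $Q$ be the cube of radius $3^{J+2}h$ around $w_0$. Each set $\Omega_{j,s}$ and each set \eqref{eq:sets} either contains $Q$ or misses it. So we can say that two digits have distance at most $\eta/3$, or at most $\kappa$, without referring to a point of $Q$. Among the digits with $Q\subseteq\Omega_{j,s}$ choose a maximal set $S_j'$ with pairwise distances greater than $\eta/3$.

Each $s\in S_j'$ has boundedly many elements of $S_j'$ within distance $\kappa$. Indeed, by \eqref{eq:comp}, they give points that are $e^{-\kappa}\eta/3$-separated in a ball of radius $e^\kappa$ of an $r$-dimensional normed space. Greedy colouring therefore splits $S_j'$ into boundedly many classes, in each of which all distances exceed $\kappa$.

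\emph{Step 4: polynomial digit maps.} Let $\tilde\Phi_{j,s}$ and $\tilde U_s$ be the Taylor polynomials of degree $d-1$ at $w_0$. On $Q$ their errors are at most $c(h/\eps^\beta)^d\le\eps^4$. For digits $s_j\in S_j'$ and $s_{J+1}\in S_{J+1}$ define
\[
w_j=\tilde\Phi_{j,s_j}(w_{j-1})\quad(1\le j\le J),\qquad z(s)=\tilde U_{s_{J+1}}(w_J).
\]
These points $z(s)$ are the contribution of $w_0$ to $Z$. By induction, $|w_j-w_{j-1}|\le2\cdot3^jh$, and both $w_j$ and $\Phi_{j,s_j}(w_{j-1})$ lie in $Q$. The map $x$ is $c\eps^{-\beta}$-Lipschitz on $Q$. Hence, by \eqref{eq:norm} and \eqref{eq:comp},
\begin{equation}\label{eq:taylor}
\dist_j(w_j,\Phi_{j,s_j}(w_{j-1}))\le c\eps^{3-\beta}\le\eta/3 .
\end{equation}

\emph{Step 5: proof of (ii).} Let $|w-w_0|\le h$. We choose digits such that
\[
|w-w_j|\le3^{j+1}h,\qquad\dist_j(w,w_j)\le\eta .
\]
For $j=0$ this holds because $\dist_0(w,w_0)\le ch\eps^{-\beta}=c\eps^\beta$. If it holds for $j-1$, then $w\in W_j(w_{j-1})$. The digit $s$ of $w$ satisfies $Q\subseteq\Omega_{j,s}$, so it is within $\eta/3$ of some $s_j\in S_j'$. Now \eqref{eq:cell} and \eqref{eq:taylor} give the claim for $j$.

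At the end, the coordinates $a$ of $x(w)-x(w_J)$ in the basis $(e_{J,i}(w_J))_i$ satisfy $|a|_1\le2r\eta\le1/4$. So $x(w)$ is a convex combination of the points $U_{\pm i}(w_J)$, and it is within $\eps^4$ of $\conv Z$.

\emph{Step 6: proof of (i).} For each $j\le J$ fix a colour class $S_j\subseteq S_j'$. There are boundedly many such choices. We apply Lemma \ref{lem:tree} with
\[
G(s,v)=\scp{z(s),v}+\eps,\qquad\mu((s_1,\dots,s_j),v)=\scp{x(w_j),v}+t_j .
\]
By \eqref{eq:taylor} we have $\dist_{i-1}(w_i,w_{i-1})\le2\eta$ for all $i$. Thus $\dist_j(w_J,w_j)\le2J\eta\le1/4$. Moreover, $\norm{z(s)-x(w_J)}_{x(w_J),j}\le1/4+r\eps^3\le1/2$. It follows that
\[
\frac13\le\frac12e^{-1/4}\le\frac{\scp{z(s),v}+t_j}{\scp{x(w_j),v}+t_j}\le\frac32e^{1/4}\le2 .
\]
Since $\eps=t_J\le t_j$, this gives $G\ge0$ and (a).

Let $x',x''$ be the values of $x(w_j)$ at two siblings. By \eqref{eq:taylor}, $\dist_j(x',x'')>\log(289\Lambda)$. Suppose that both siblings have $\mu\le144t_j$ for some $v$. Then \eqref{eq:4p} gives
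\[
\scp{x',v'}+t_j\le289\Lambda\,(\scp{x'',v'}+t_j)\quad\text{for all }v'\in V,
\]
and the same with $x'$ and $x''$ exchanged. This is a contradiction, so (b) holds.

Finally, for $j\le j(v)$ we have $G_j(s,v)=\scp{P_s(w_j(v)),v}+\eps$. Here $w_j(v)$ is the point belonging to $(\sigma_1,\dots,\sigma_j)$, and
\[
P_s=\tilde U_{s_{J+1}}\circ\tilde\Phi_{J,s_J}\circ\dots\circ\tilde\Phi_{j+1,s_{j+1}}
\]
is a polynomial map of degree at most $d^{J+1}$ whose coefficients depend only on $s$. Expanding into monomials shows that $G_j$ has bounded rank. So (c) holds with $N=1$, and $\rk_+G\le c\rho^{-r}$.
\end{proof}

It remains to deal with the exceptional sets. We reparametrize them and start again. This works because their number is controlled by $J$, which may be chosen after $\beta$.

\begin{theorem}\label{thm:fact}
Under the assumptions of this section, for every $\delta>0$,
\[
\rk_+(M+\eps)\le c\,\eps^{-\delta}\qquad(0<\eps\le1),
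\]
where $c$ depends only on $\delta$, $\Lambda$ and the complexities of $u$ and $V$.
\end{theorem}
\begin{proof}
We may assume that $\delta\le1$ and that $\eps$ is small. Let $\beta=\delta/(4n)$ and $L=\lceil n(n+1)/\beta\rceil$. Choose $J$ with $(2L+1)r/J\le\delta/2$.

We construct generations of maps $\theta:I\to I$, starting with the identity in generation $0$. Given $\theta$, apply Proposition \ref{prop:round} to $x=u\circ\theta$. Cover each exceptional set by maps $\theta'$ from Lemma \ref{lem:thin}, with $\tau=c\eps^{\beta/n}$. The maps $\theta\circ\theta'$ belong to the next generation. Up to generation $L$ all complexities are bounded, and there are at most $c\rho^{-2rL}$ maps.

Let $Z$ be the union of the finite sets obtained in generations $0,\dots,L-1$. The kernel $\scp{z,v}+\eps$ on $Z\times V$, and hence on $(\conv Z)\times V$, has nonnegative rank at most
\[
c\,\eps^{-2n\beta}\rho^{-(2L+1)r}\le c\,\eps^{-\delta}.
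\]
The point $u(w)$ is within $\eps$ of $\conv Z$ unless $w$ lies in the image of a map of generation $L$. These images have total volume at most
\[
c\rho^{-2rL}\eps^{\beta L/n}\le c\eps^{n+1/2}<\eps^n .
\]
So every $w\in I$ is within $\eps$ of a point outside these images. By the Lipschitz condition and \eqref{eq:norm}, $u(w)=z+\xi$ with $z\in\conv Z$ and $|\xi|\le\eps':=(\Lambda+1)\eps$. Therefore
\begin{align*}
M(w,v)+\eps+r\eps'={}&\scp{z,v}+\eps\\
&+\frac12\sum_{i=1}^r\bigl[(\eps'+\xi_i)(1+v_i)+(\eps'-\xi_i)(1-v_i)\bigr].
\end{align*}
The right-hand side has nonnegative rank at most $c\eps^{-\delta}+2r$. Rescaling $\eps$ finishes the proof.
\end{proof}

\section{Approximation of Epigraphs}\label{sect:epi}

For a convex function $f$ on a cube $Q\subseteq\R^n$, let $N(f,Q,\eps)$ be the least value of $\xc A$ among the polyhedra $A$ with
\[
\epi(f|_Q+\eps)\subseteq A\subseteq\epi(f|_Q).
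\]

\subsection{Smooth Convex Functions}

For the kernel $B_f$, inequality \eqref{eq:4p} is a form of the engulfing property of sections \cite{CG}. This property is known for convex functions of finite type \cite{BNW}. We need it with a constant that depends only on the degree.

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree at most $d$ that is convex on $I$. Then $B_p$ satisfies \eqref{eq:4p} on $I\times I$ with a constant depending only on $d$.
\end{lemma}
\begin{proof}
Let $E(x,x')=p(x)+p(x')-2p(\frac{x+x'}2)$. Subtracting an affine function from $p$ does not change $E$. Since $B_p\ge0$, it follows that
\begin{equation}\label{eq:jensen}
E(x,x')\le B_p(x,y)+B_p(x',y)\quad\text{for all }y\in I.
\end{equation}
For $g(t)=p(x'+t(x-x'))$ we have $g''\ge0$ on $[0,1]$ and
\[
B_p(x,x')=\int_0^1(1-t)g''(t)\,dt,\qquad E(x,x')=\int_0^1\min\{t,1-t\}g''(t)\,dt .
\]
All norms on the univariate polynomials of degree at most $d$ are equivalent. Hence $B_p\le\kappa E$ with $\kappa=\kappa(d)$. Using \eqref{eq:jensen} three times, we obtain
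\begin{align*}
B_p(x,y')&\le\kappa E(x,y')\le\kappa\bigl(B_p(x,x')+B_p(y',x')\bigr)\\
&\le\kappa^2\bigl(E(x,x')+E(y',x')\bigr)\\
&\le\kappa^2\bigl(B_p(x,y)+B_p(x',y)+B_p(x',y')\bigr).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:poly}
Let $p$ be a polynomial of degree at most $d$ that is convex on $I$, with $|p|\le1$ there. Then $N(p,I,\eps)\le c(n,d,\delta)\,\eps^{-\delta}$ for all $\delta>0$ and $0<\eps\le1$.
\end{proposition}
\begin{proof}
The coefficients of $p$ are bounded in terms of $n$ and $d$. So Theorem \ref{thm:fact} applies to a fixed multiple of $B_p$, with $u(x)=(1,x,p(x))$. By Lemma \ref{lem:yann} there is a polyhedron $A$ with $\xc A\le c\eps^{-\delta}$ that contains the graph of $p+\eps$ over $I$ and satisfies $l_y\ge0$ for all $y\in I$. Intersect it with $I\times\R$ and add the upward ray. The result lies in $\epi p$, because $l_x(x,t)=t-p(x)$.
\end{proof}

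\begin{theorem}\label{thm:smooth}
Let $f$ be convex and of class $\C^d$, $d\ge2$, on a cube $Q\subseteq\R^n$. Then $N(f,Q,\eps)=O(\eps^{-n/d-\delta})$ for every $\delta>0$. If $f$ is of class $\C^\infty$, then $N(f,Q,\eps)=O(\eps^{-\delta})$ for every $\delta>0$.
\end{theorem}
\begin{proof}
Divide $Q$ into $O(h^{-n})$ cubes of side $h$. On a cube with centre $a$, the Taylor polynomial of degree $d-1$ differs from $f$ by at most $ch^d$, and its Hessian differs from that of $f$ by at most $ch^{d-2}$. Adding $ch^{d-2}\scp{x-a,x-a}$ gives a polynomial $p$ that is convex on this cube. After adding a constant we have $f\le p\le f+ch^d$ there.

Rescale the cube to $I$ and apply Proposition \ref{prop:poly} with accuracy $h^d$. The resulting bound is the same for all cubes. Combine the polyhedra by \eqref{eq:union}, and take $h$ of order $\eps^{1/d}$. The second statement follows since $d$ is then arbitrary.
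\end{proof}

\subsection{Functions with Bounded Indicatrices}

The indicatrix of a $\C^2$ function at $x$ is $\{\xi\mid\scp{D^2f(x)\xi,\xi}\le1\}$, see \cite[Section 4]{Heyde}. It is bounded iff the Hessian is positive definite. In this case ordinary digit expansions can be used in Lemma \ref{lem:tree}, and a square root can be saved as in \cite{KSZ}.

\begin{theorem}\label{thm:sharp}
Let $2\le d<\infty$.

(i) If $f$ is of class $\C^d$ with positive definite Hessian near a cube $Q\subseteq\R^n$, then $N(f,Q,\eps)=O(\eps^{-n/(2d)-\delta})$ for every $\delta>0$.

(ii) There is a $\C^d$ function $f$ with positive definite Hessian on $\R^n$ such that $N(f,I,\eps_i)\ge\eps_i^{-n/(2d)+o(1)}$ along a sequence $\eps_i\to0$.
\end{theorem}
\begin{proof}
(i) We may assume that $Q$ lies in the interior of $I$ and that the hypotheses hold on $I$. Then $B_f(x,y)$ is comparable to $|x-y|^2$ on $I\times I$. Fix an integer $a$, let $J=ad$, and let $1/\rho$ be a large integer. For a node $\nu$ with digits $s_i\in\{0,\dots,1/\rho-1\}^n$ put $x_\nu=\sum_i\rho^is_i$. We take $S_{J+1}$ to be a singleton and omit it.

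Let $\tilde f(s)$ be the value at $x_s$ of the Taylor polynomial of degree $d-1$ at $x_{(s_1,\dots,s_{2a})}$, increased by a constant so that $0\le\tilde f(s)-f(x_s)\le c\rho^{2J}$. For $y\in I$ put
\[
G(s,y)=l_y(x_s,\tilde f(s)),\qquad t_j=c_1\rho^{2j},\qquad\mu(\nu,y)=B_f(x_\nu,y)+t_j .
\]
If $s$ lies below a node $\nu$ of level $j$, then
\[
|B_f(x_s,y)-B_f(x_\nu,y)|\le c\bigl(\rho^jB_f(x_\nu,y)^{1/2}+\rho^{2j}\bigr).
\]
So condition (a) of Lemma \ref{lem:tree} holds if the constant $c_1$ is large. Next restrict each digit to a residue class modulo a large fixed integer $c_2$. There are $c_2^{nJ}$ ways to do so. Siblings of level $j$ are then at least $c_2\rho^j$ apart, which gives (b).

We check (c) with $N\le c\rho^{-na}$. For $j\le a$, partition the columns according to the sequence $\sigma_1,\sigma_2,\dots$, cut off after $a$ terms. On each part, $G_{j-1}$ and $G_j$ either vanish or are values of $l_y$ at a point depending only on $s$. Their ranks are at most $n+2$. For $j>a$, partition the rows according to $(s_{a+1},\dots,s_{2a})$. For $i\ge a$ the first $2a$ digits in the definition of $G_i$ then depend only on $y$. So $G_i$ is a polynomial of degree less than $d$ in $\sum_{i'>i}\rho^{i'}s_{i'}$, with coefficients depending only on $y$. Again the rank is bounded.

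By Lemmas \ref{lem:tree} and \ref{lem:yann} there is a polyhedron $A\subseteq\epi(f|_I)$ with $\xc A\le c\rho^{-n(a+1)}$ that contains all points $(x_s,\tilde f(s))$. The $x_s$ form a grid of mesh $\rho^J$ whose convex hull contains $Q$, and interpolation on this grid has error $O(\rho^{2J})$. After adding the upward ray we get $N(f,Q,c\rho^{2ad})\le c\rho^{-n(a+1)}$. It remains to choose $a$ large.

(ii) We use the rounding argument of Rothvo\ss{} \cite{Rothvoss}. Consider differentiable convex functions $f$ on a cube $Q\subseteq I$ with uniformly bounded values and gradients, and with $N(f,Q,\eps)\le N$. By Lemma \ref{lem:yann}, $l_y(x,f(x)+\eps)=\scp{\alpha(x),\beta(y)}$ with nonnegative vectors in $\R^{N+1}$. We can scale the factors so that $|\alpha|\le1$ and $|\beta|\le c$. The affine functions
\[
L_y(x,t,\lambda)=l_y(x,t)-\scp{\lambda,\beta(y)}
\]
have $N'=N+n+3$ bounded coefficients. Choose among them a basis of their span whose volume is at least half the supremum. By Cramer's rule every $L_y$ has coefficients in $[-2,2]$ in this basis. Round the coefficients of the basis functions to multiples of $\eps/(cN'^2)$, so that their values on $Q\times[-c,c]\times[0,1]^{N+1}$ change by at most $\eps/(4N')$.

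Consider the points of this box at which all rounded functions have modulus at most $\eps/(4N')$. They include $(x,f(x)+\eps,\alpha(x))$. Each of them satisfies $|L_y|\le\eps$ for all $y$, and hence $t\ge f(x)-\eps$. Thus the rounded data determine $f$ up to $\eps$. So at most $(cN'^2/\eps)^{N'^2}$ such functions can be pairwise $3\eps$ apart in the supremum norm.

Now let $Q_i=[2^{-i},2^{1-i}]^n$, $h_i=2^{-i^2}$ and $\eps_i=c_0h_i^d/i$. Divide $Q_i$ into $\nu_i=2^{n(i^2-i)}$ cubes of side $h_i$. On each of them we are free to add to $\scp{x,x}$ a rescaled copy of a fixed smooth bump, with height $3\eps_i$. The perturbation on $Q_i$ has $\C^d$ norm $O(c_0/i)$. For small $c_0$, every combination of choices therefore gives a $\C^d$ function with positive definite Hessian. There are $2^{\nu_i}$ choices on $Q_i$, and $\nu_i=\eps_i^{-n/d+o(1)}$. By the count above, one of them has $N(f,Q_i,\eps_i)\ge\eps_i^{-n/(2d)+o(1)}$. Make such a choice for every $i$, and note that $N(f,Q_i,\eps_i)\le N(f,I,\eps_i)+2n$.
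\end{proof}

\section{Integrability of the Duality Map}\label{sect:int}

We return to the images $\P$ and $\D$ of section \ref{subsect:gd}. Let $a\mapsto y(a)\in\P$ and $b\mapsto v(b)\in\D$ be analytic maps on open subsets of Euclidean spaces. Put $M(a,b)=\psi(y(a),v(b))$, and let $Z=\{M=0\}$ be the set of corresponding pairs. We suppose that near a point $z_0$ the set $Z$ is an analytic submanifold on which the projections $\pi_1(a,b)=a$ and $\pi_2(a,b)=b$ are submersions.

Let $K_i\subseteq TZ$ be the kernel of $d\pi_i$. A motion along $K_1$ keeps the primal point fixed and stays in the dual face that belongs to it. A motion along $K_2$ stays in a primal face. We call the duality \emph{integrable} at $z_0$ if the distribution $K_1\oplus K_2$ is involutive near $z_0$.

The following smoothing estimate is a variant of a result of Christ, Nagel, Stein and Wainger \cite{CNSW}, and its proof follows their method of iterating $TT^*$. A discrepancy bound for points and lines in the same spirit appears in \cite{HHL}.

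\begin{lemma}\label{lem:smoothing}
Let $\gamma_s(z)\in\R^n$ be analytic near $(z,s)=(0,0)\in\R^n\times\R$, with $\gamma_0=\mathrm{id}$. Let $\chi$ be smooth and supported sufficiently close to $(0,0)$. Then there is $\vartheta>0$ such that
\[
\left|\iint\bigl(g(\gamma_tz)-g(z)\bigr)\,h(\gamma_sz)\,\chi(z,s)\,dz\,ds\right|\le ct^\vartheta
\]
for small $t>0$ and all complex Borel functions $g,h$ bounded by $1$.
\end{lemma}
\begin{proof}
By linearity and approximation we may take all functions real and $g$ smooth. Put $g_t=g\circ\gamma_t-g$ and $Ah(z)=\int h(\gamma_sz)\chi(z,s)\,ds$, and work in $L^2$ of a small ball. By the Cauchy--Schwarz inequality and the spectral theorem, the integral is at most $c\scp{(AA^*)^Lg_t,g_t}^{1/(2L)}$ for every $L\ge1$. A change of variables gives
\begin{equation}\label{eq:iter}
\scp{(AA^*)^Lg_t,g_t}=\iint g_t(z)\,g_t(\Theta_L(z,s))\,\chi_L(z,s)\,dz\,ds ,
\end{equation}
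where now $s\in\R^{2L}$, the function $\chi_L$ is smooth with compact support, and
\[
\Theta_L(z,s)=\gamma_{s_{2L}}^{-1}\gamma_{s_{2L-1}}\cdots\gamma_{s_2}^{-1}\gamma_{s_1}z .
\]

The maximal rank of $\partial_s\Theta_L$ is nondecreasing in $L$ and at most $n$. Fix $L\le n+1$ such that it is the same for $L$ and $L+1$. Let $\Delta(z,s)\not\equiv0$ be a minor of this order. We have $\gamma_\tau\Theta_L(z,s)=\Theta_{L+1}(z,(s,\tau,0))$. Hence, where $\Delta\ne0$,
\[
\partial_\tau(\gamma_\tau\Theta_L)=\sum_i\lambda_i\,\partial_{s_i}(\gamma_\tau\Theta_L),
\]
where $i$ runs over the columns of the minor. Multiplying by $(D\gamma_\tau)^{-1}$ and using Cramer's rule shows that the functions $\Delta\lambda_i$ are analytic. Consequently,
\[
g_t(\Theta_L)=\int_0^t\sum_i\lambda_i\,\partial_{s_i}\bigl[g(\gamma_\tau\Theta_L)\bigr]\,d\tau .
\]
Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. If the factor $\zeta(\Delta/\kappa)$ is inserted in \eqref{eq:iter}, integration by parts in $s$ bounds the result by $ct\kappa^{-2}$. The remainder is supported where $|\Delta|\le2\kappa$. Since $\Delta$ is analytic and not identically zero, this part of the support has volume at most $c\kappa^{\vartheta'}$ for some $\vartheta'>0$. Take $\kappa=t^{1/3}$.
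\end{proof}

\begin{theorem}\label{thm:dich}
(i) Let the duality be integrable at $z_0$, let $y$ and $v$ be semialgebraic, and let $M\ge c\dist(\cdot,Z)^2$ near $z_0$. Then on some open rectangle containing $z_0$ we have $\rk_+(M+\eps)=O(\eps^{-\delta})$ for every $\delta>0$.

(ii) If the duality is not integrable at $z_0$, then for every open rectangle containing $z_0$ there is $\vartheta>0$ such that $\rk_+(M+\eps)\ge\eps^{-\vartheta}$ on it for small $\eps$.
\end{theorem}
\begin{proof}
(i) By the Frobenius theorem the leaves of $K_1\oplus K_2$ are locally the fibres of a submersion $\lambda:Z\to\R^p$. Counting dimensions shows that $p$ is the codimension of $Z$. As $\lambda$ is constant along $K_1$ and $K_2$, locally $\lambda=\lambda_1\circ\pi_1=\lambda_2\circ\pi_2$ with submersions $\lambda_1,\lambda_2$. So $Z$ lies in the manifold $\{\lambda_1(a)=\lambda_2(b)\}$. This manifold has the same dimension as $Z$, and hence they agree near $z_0$.

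Since $M\ge0$ is smooth and vanishes on $Z$, we also have $M\le c\dist(\cdot,Z)^2$. Therefore $M$ is comparable to $|\lambda_1(a)-\lambda_2(b)|^2$. This implies \eqref{eq:4p}, and Theorem \ref{thm:fact} applies with $u(a)=(y(a),1)$.

(ii) Both $K_1$ and $K_2$ are involutive. So there are analytic sections $\xi_i$ of $K_i$ with $[\xi_1,\xi_2]\notin K_1\oplus K_2$ at some point $z_1$ of the rectangle. Denote their flows by $e^{s\xi_i}$ and consider the surface
\[
\Sigma(s,t)=(\pi_1e^{t\xi_2}z_1,\ \pi_2e^{s\xi_1}z_1).
\]
It does not lie in $Z$. Otherwise it would be tangent to $K_1\oplus K_2$, with tangent vectors $\xi_1,\xi_2$ at $z_1$. Every $1$-form $\omega$ annihilating $K_1\oplus K_2$ would then satisfy $\omega([\xi_1,\xi_2])=-d\omega(\xi_1,\xi_2)=0$ at $z_1$, a contradiction.

Use coordinates on $Z$ centred at $z_1$ and put $\gamma_s=e^{s\xi_2}e^{s\xi_1}$. With $z'=e^{t\xi_1}z$ we have
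\[
P_t(z,s):=(\pi_1\gamma_tz,\ \pi_2\gamma_sz)=(\pi_1e^{t\xi_2}z',\ \pi_2e^{(s-t)\xi_1}z').
\]
Thus $M(P_t(z,s))$ vanishes for $t=0$, but not identically. Write it as $t^pF(z,s,t)$ with $p\ge1$ and an analytic function $F$ such that $F(\cdot,\cdot,0)\not\equiv0$. Note that $F(\cdot,\cdot,0)\ge0$. Choose $\chi\ge0$, $\chi\not\equiv0$, as in Lemma \ref{lem:smoothing}, and let $t=\eps^{1/p}$. For a kernel $H$ put
\[
\mathcal I(H)=\iint\bigl(H(P_t(z,s))-H(P_0(z,s))\bigr)\chi(z,s)\,dz\,ds .
\]
Then $\mathcal I(M+\eps)\ge\eps/c$, and $M+\eps\le c_1\eps$ at all pairs involved.

By Lemma \ref{lem:yann}, $M+\eps$ is a sum of $N=\rk_+(M+\eps)+1$ products $\alpha(a)\beta(b)$ of nonnegative Borel functions. Each product is at most $c_1\eps$ at the pairs involved. There, by the Fourier representation of $e^{-|x|}$,
\[
\alpha\beta=c_1\eps\int_\R\alpha^{i\tau}\beta^{i\tau}(c_1\eps)^{-i\tau}\frac{d\tau}{\pi(1+\tau^2)},\qquad 0^{i\tau}:=0 .
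\]
Lemma \ref{lem:smoothing} now gives $|\mathcal I(\alpha\beta)|\le c\eps t^\vartheta$. Summing over the products yields $N\ge\eps^{-\vartheta/p}/c$.
\end{proof}

\section{Application to Vector Optimization}\label{sect:vo}

Consider the problem of section \ref{subsect:gd} with a polyhedral cone $C=\{y\mid\scp{c^j,y}\ge0\text{ for all }j\}$, where $c^j\ne0$.

\begin{definition}
An \emph{$\eps$-linearization} is a polyhedron $A\subseteq\R^m\times\R^q$ such that

(a) $x\in\X$ and $y\in\Gamma(x)+C$ for all $(x,y)\in A$;

(b) the upper image $\P'$ of the linear problem of minimizing $y$ over $(x,y)\in A$ contains $\P+\eps k$.

\noindent Its \emph{size} is $\xc A$.
\end{definition}

By (a), each feasible point of the linear problem yields a feasible point of the convex problem that is at least as good. Since conjugation reverses inequalities, both images are approximated at once:
\[
\P+\eps k\subseteq\P'\subseteq\P,\qquad\D\subseteq\D'\subseteq\D+(0,\dots,0,\eps).
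\]

\begin{theorem}\label{thm:main}
Let $\X=\{x\in\X_0\mid g_1(x)\le0,\dots,g_p(x)\le0\}$ with a polytope $\X_0$ and convex functions $g_i:\R^m\to\R$. Assume that some $\bar x\in\X_0$ satisfies $g_i(\bar x)<0$ for all $i$. If $p>0$, assume that $C$ has nonempty interior. Let $\delta>0$.

(i) If $\Gamma$ and the $g_i$ are of class $\C^\infty$, there are $\eps$-linearizations of size $O(\eps^{-\delta})$.

(ii) If they are of class $\C^d$, $d\ge2$, there are $\eps$-linearizations of size $O(\eps^{-m/d-\delta})$.

(iii) If, in addition, each $g_i$ and each $\scp{c^j,\Gamma}$ is affine or has a positive definite Hessian, the size can be reduced to $O(\eps^{-m/(2d)-\delta})$. The exponent $m/(2d)$ cannot be lowered.
\end{theorem}
\begin{proof}
The functions $\Gamma_j=\scp{c^j,\Gamma}$ are convex. If $\scp{c^j,k}=0$, then $c^j$ vanishes on $C$. In that case $\Gamma_j$ is affine and $p=0$.

Let $Q\supseteq\X_0$ be a cube and $\eta>0$. For each $g$ among the $g_i$ and $\Gamma_j$ choose a polyhedron $A(g)$ that attains $N(g,Q,\eta)$. If $g$ is affine, take $A(g)=\epi(g|_Q)$ instead. Put
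\[
A=\{(x,y)\mid x\in\X_0,\ (x,0)\in A(g_i)\ \forall i,\ (x,\scp{c^j,y})\in A(\Gamma_j)\ \forall j\}.
\]
Then (a) holds, and $\xc A$ is at most a constant plus the sum of the numbers $\xc A(g)$.

Let $x\in\X$. If $p=0$, put $x'=x$. Otherwise let $\sigma=-\max_ig_i(\bar x)$ and $x'=x+(\eta/\sigma)(\bar x-x)$. For $\eta\le\sigma$ we get $x'\in\X_0$ and $g_i(x')\le-\eta$, so that $(x',0)\in A(g_i)$. For each $j$ with $\scp{c^j,k}>0$ we have
\[
\Gamma_j(x')+\eta\le\Gamma_j(x)+c\eta\le\scp{c^j,\Gamma(x)+\eps k},
\]
provided that $\eta$ is a small fixed multiple of $\eps$. For the other $j$ the constraint holds with equality. Hence $(x',\Gamma(x)+\eps k)\in A$, which proves (b).

The size bounds now follow from Theorems \ref{thm:smooth} and \ref{thm:sharp}(i). For the last claim take $f$ from Theorem \ref{thm:sharp}(ii), $\X=[0,1]^m$, $\Gamma(x)=(x,f(x))$ and $C=\{0\}\times\R_+$, so that $\P=\epi(f|_\X)$.
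\end{proof}

\begin{corollary}
Let $K\subseteq\R^m$ be a convex body with $\C^\infty$ boundary and with the origin in its interior. For every $\delta>0$ there are polytopes $K_\eps$ with $(1-\eps)K\subseteq K_\eps\subseteq K$ and $\xc K_\eps=O(\eps^{-\delta})$.
\end{corollary}
\begin{proof}
Let $\varphi$ be smooth, convex and nondecreasing, with $\varphi=0$ near $0$ and $\varphi(1)=1$. Compose $\varphi-1$ with the gauge of $K$. This gives a smooth convex function $g$ with $K=\{g\le0\}$ and $g\le-\eps$ on $(1-\eps)K$. Take $K_\eps=\{x\mid(x,0)\in A(g)\}$, with $A(g)$ as above for $\eta=\eps$ and a cube $Q\supseteq K$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $C$ be polyhedral, and let $\Gamma$ and $\X$ be as in section \ref{subsect:gd}. If the duality is not integrable at some pair $z_0$ as in section \ref{sect:int}, then there is $\vartheta>0$ such that, for small $\eps$, every $\eps$-linearization has size at least $\eps^{-\vartheta}$.
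\end{corollary}
\begin{proof}
The polyhedron $\P'$ satisfies $\xc\P'\le\xc A+c$. It contains the points $y(a)+\eps k$, and the functions $\psi(\cdot,v(b))$ are nonnegative on it. So $\rk_+(M+\eps)\le\xc A+c$ by Lemma \ref{lem:yann}, and Theorem \ref{thm:dich}(ii) applies.
\end{proof}

\begin{example}
The Slater point cannot be omitted in Theorem \ref{thm:main}. Let $\X\subseteq\R^5$ be the set of positive semidefinite $3\times3$ matrices $X$ with first entry $1$ and trace at most $3$. Let $\Gamma$ be the identity, $C=\R^5_+$ and $k=(1,\dots,1)$. Put $y(a)=(1,a_1,a_2)^T(1,a_1,a_2)$.

For $b_1,b_2>0$ the inequality $(b_2,b_1,1)X(b_2,b_1,1)^T\ge0$ has positive coefficients. After division by the sum of the coefficients of the five variables, it reads $\psi(\cdot,v(b))\ge0$ with $v(b)\in\D$. Near $a=(\frac12,-\frac34)$, $b=(\frac12,\frac12)$ we obtain
\[
Z=\{a_2+a_1b_1+b_2=0\}.
\]
In the coordinates $(a_1,a_2,b_1)$, the distributions $K_1$ and $K_2$ are spanned by $\partial_{b_1}$ and $\partial_{a_1}-b_1\partial_{a_2}$. Their bracket is $-\partial_{a_2}$, so Corollary \ref{cor:lower} applies. (For related obstructions for semidefinite cones see \cite{BFPS,Fawzi}.)

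On the other hand, $\X=\{g\le0\}$ for a convex $\C^\infty$ function $g$. To see this, write $\X=\bigcap_{i=1}^\infty\{l_i\le0\}$ with affine $l_i$. Take $g=\sum_i\lambda_i\,\varphi\circ l_i$, where $\varphi\ge0$ is smooth and convex with zero set $(-\infty,0]$, and the $\lambda_i>0$ decrease fast enough.
\end{example}

\begin{remark}
Theorem \ref{thm:main} is an existence result in fixed dimension, and its constants grow very fast as $\delta\to0$. We have not decided whether a polylogarithmic size is possible for all convex polynomials. For $\C^d$ data with singular Hessians, we have only located the optimal exponent between $m/(2d)$ and $m/d$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AUU} \c{C}.~Ararat, F.~Ulus and M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723, 2023.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.

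\bibitem{BFMP} Y.~Bogomolov, S.~Fiorini, A.~Maksimenko and K.~Pashkovich. Small extended formulations for cyclic polytopes. \emph{Discrete Comput. Geom.}, 53:809--816, 2015.

\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.}, 40:756--772, 2015.

\bibitem{BNW} J.~Bruna, A.~Nagel and S.~Wainger. Convex hypersurfaces and Fourier transforms. \emph{Ann. of Math.}, 127:333--365, 1988.

\bibitem{CG} L.~A. Caffarelli and C.~E. Guti\'errez. Real analysis related to the Monge--Amp\`ere equation. \emph{Trans. Amer. Math. Soc.}, 348:1075--1092, 1996.

\bibitem{CNSW} M.~Christ, A.~Nagel, E.~M. Stein and S.~Wainger. Singular and maximal Radon transforms: analysis and geometry. \emph{Ann. of Math.}, 150:489--577, 1999.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

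\bibitem{Fawzi} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 175:109--118, 2019.

\bibitem{Gruber} P.~M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. \emph{Forum Math.}, 5:281--297, 1993.

\bibitem{HHL} H.~Hatami, K.~Hosseini and S.~Lovett. Sign rank vs discrepancy. In \emph{35th Computational Complexity Conference}, 2020.

\bibitem{Heyde} F.~Heyde. Geometric duality for convex vector optimization problems. \emph{J. Convex Anal.}, 20:813--832, 2013. arXiv:1109.3592.

\bibitem{HL} F.~Heyde and A.~L\"ohne. Geometric duality in multiple objective linear programming. \emph{SIAM J. Optim.}, 19:836--845, 2008.

\bibitem{KSZ} M.~Kwan, L.~Sauermann and Y.~Zhao. Extension complexity of low-dimensional polytopes. \emph{Trans. Amer. Math. Soc.}, 375:4209--4250, 2022.

\bibitem{LRU} A.~L\"ohne, B.~Rudloff and F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. \emph{J. Global Optim.}, 60:713--736, 2014.

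\bibitem{LW} A.~L\"ohne and B.~Wei\ss{}ing. Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. \emph{Math. Methods Oper. Res.}, 84:411--426, 2016.

\bibitem{Rothvoss} T.~Rothvo\ss. Some 0/1 polytopes need exponential size extended formulations. \emph{Math. Program.}, 142:255--268, 2013.

\bibitem{Scheiderer} C.~Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121, 2025.

\bibitem{Shitov} Y.~Shitov. Sublinear extensions of polygons. arXiv:1412.0728v1, 2014.

\bibitem{Wongkew} R.~Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.}, 159:177--184, 1993.

\bibitem{Yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43:441--466, 1991.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

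\end{thebibliography}

\end{document}
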